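# RANDOM FORESTS FOR INTEGRATED PROCESSES: CONSISTENCY WITHOUT ADDITIVITY, AND SPURIOUS REGRESSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standard consistency theorems for Breiman's random forest restrict the regression function, typically to an additive model, or modify the splitting rule. We show that neither is needed when all covariates are integrated, that is, have a Brownian limit after rescaling. With independent sub-Gaussian errors and trees that are not fully grown, the forest is consistent along the observed path for every continuous function of the rescaled covariates, in any fixed dimension. If the covariates have bounded densities, every locally bounded Borel function is allowed. For continuous functions, with large leaves and under moment and coupling conditions, short-horizon forecasts are also consistent, even if the errors are serially correlated and endogenous. The same mechanism causes an extreme spurious regression. If the covariates carry at least two stochastic trends, and the response is integrated but not cointegrated with them, then the in-sample, out-of-bag and short-horizon rolling $R^2$ all tend to one. This includes fully grown trees and the block bootstrap. With one trend and large leaves, the in-sample $R^2$ has a limit below one.

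**Mathematics Subject Classification.** 62M10, 62G08, 60J65.

**Keywords and phrases:** Random forests, unit roots, nonlinear cointegration, spurious regression, local time.

## 1. Introduction

Breiman's random forest [2] is widely used for forecasting, often with series that wander and have no fixed level. Its theory has been developed for independent or stationary observations. This paper treats covariates that behave like random walks.

Our basic model is

$$Y_{n,t}=f(X_{n,t})+\epsilon_{n,t},\qquad t=1,\dots,n,\tag{1.1}$$

where $X_{n,t}\in\mathbb R^p$ is, for instance, a random walk divided by $\sqrt n$, or a diffusion observed at time $t/n$. Thus $f$ varies on the scale of the region explored by the covariates, as in the nonlinear cointegration models of [21] and the homogeneous models of [15].

We study the original algorithm, the random forest-random input (RF-RI). Each tree repeatedly makes the cut, along one coordinate, that most reduces the residual variance. The main obstacle to its analysis is that a cell can be *stalled*: $f$ is not constant on it, yet no cut reduces the variance. The function $x_1x_2$ on $[-1,1]^2$ with a uniform design is an example.

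For independent data, this obstacle is removed by assumption. Additive models are treated in [13, 22], stalled cells are excluded in [7], and a quantitative decrease of impurity is required in [4]. A distribution on which greedy forests fail is described in [1], and poor pointwise behaviour of greedy trees is shown in [3].

Goehry [8] extended the theorem of [22] to stationary $\beta$-mixing data, keeping the additive model and independent errors. His conditions require shallower trees as the dependence grows, and he proposed resampling by blocks, an idea pursued in [9]. Dependent errors are considered in [20]. The results of [5, 24] cover nonlinear autoregressions, under fast mixing and for trees constrained to make balanced cuts in every direction.

Integrated covariates have their own literature. Kernel regression on one such covariate is studied in [12, 23]. Linear regression between unrelated random walks is spurious [10]. Its $R^2$ has a random limit below one [16], and approaches one when the number of regressors grows [17]. Spurious kernel regression on one covariate is analysed in [18]. We know of no corresponding theory for forests.

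We prove three results.

1. With integrated covariates and independent sub-Gaussian errors, the RF-RI is consistent along the observed path with no structural condition on $f$, for essentially the number of leaves allowed with independent data (Theorem 4.1). The same statement is false for independent covariates.
2. For continuous $f$, with large leaves and under moment and coupling conditions, the forest is consistent at each given time and at forecast horizons $o(n)$. The errors may depend on the covariates in any way (Theorem 4.2).
3. Given two stochastic trends, the forest also fits an unrelated random walk, with $R^2\to1$. Out-of-bag validation does not reveal this, even with blocks (Theorem 5.1).

All three rest on one fact about Brownian motion: almost surely, no box is stalled for the occupation measure of the path (Proposition 3.2). Boxes form a finite-dimensional family, whereas a stalled box would determine the heights of arbitrarily many local maxima of the path. Cells that collapse onto a hyperplane are handled by a second fact, that two Brownian coordinates determine the time almost everywhere. The comparison of empirical cuts with limiting cuts follows an idea of [22].

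Section 2 describes the algorithm and Section 3 the processes. Sections 4 and 5 give the results. The proofs are in the appendices.

## 2. Models

We identify an array $(y_{n,t})_{t\le n}$ with the step function $y_n(s)=y_{n,\lceil ns\rceil}$ on $(0,1]$. A *box* is a product of $p$ intervals.

Each tree is built from a multiset $\mathcal S$ of $\alpha_n$ times, drawn independently of the data in one of three ways:

- *subsampling*, uniformly without replacement;
- the *bootstrap*, uniformly with replacement;
- the circular *block bootstrap*, with $b_n$ independent, uniformly placed blocks of equal length.

Put $P_n=n^{-1}\sum_{t\le n}\delta_{t/n}$ and $\pi_n=\alpha_n^{-1}\sum_{t\in\mathcal S}\delta_{t/n}$. For a deterministic array $y$,

$$\mathbb E\,\pi_n(y)=P_n(y),\qquad \operatorname{Var}\pi_n(y)\le v_nP_n(y^2),\tag{2.1}$$

where $v_n=1/\alpha_n$ in the first two cases and $v_n=1/b_n$ in the third.

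For a box $A$ we write $\pi_n(y;A)=\pi_n(y\,\mathbb 1_{X_n\in A})$ and $\pi_n(A)=\pi_n(1;A)$, and likewise for $P_n$. Let $\bar y_A=\pi_n(y;A)/\pi_n(A)$. A cut $(j,z)$ divides $A$ into $A_L=A\cap\{x^{(j)}<z\}$ and $A_R=A\setminus A_L$. Up to the factor $\pi_n(A)$, the CART criterion is

$$L_n(A,j,z)=\pi_n(A_L)(\bar Y_{A_L}-\bar Y_A)^2+\pi_n(A_R)(\bar Y_{A_R}-\bar Y_A)^2.\tag{2.2}$$

**Algorithm 1: one tree of the RF-RI.**

*Parameters:* $m_{try}\in\{1,\dots,p\}$, a maximal number of leaves $\tau_n\le\infty$, and a minimal leaf size $k_n\ge1$.

1. Draw $\mathcal S$ and start from the root $\mathbb R^p$.
2. Visit the nodes level by level. At each node, draw $m_{try}$ coordinates uniformly. Among the cuts along them that leave at least $k_n$ elements of $\mathcal S$ on each side, make one that maximises (2.2). If there is no such cut, the node is a leaf.
3. Stop when there are $\tau_n$ leaves or no node remains to be visited.
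4. At a point $x$, output $\bar Y_A$, where $A$ is the leaf containing $x$.

Ties, including the position of a cut between two observations, are settled by any rule that uses only the node and its drawn coordinates. The forest $\hat f_n$ is the average of $M$ trees drawn independently given the data. The number $M$ may depend on $n$. It may also be infinite, in which case the average is the expectation $\mathbb E_\Theta$ over the randomness $\Theta$ of a tree. We always assume

$$v_n\to0,\qquad \tau_n\to\infty,\qquad k_n/\alpha_n\to0.\tag{2.3}$$

Subsampling with $k_n=1$ gives the algorithm of [8, 22]. The choice $k_n=1$, $\tau_n=\infty$ gives fully grown trees.

## 3. Statistical framework

To treat genuine and spurious relations together, we write

$$Y_{n,t}=g_{n,t}+\epsilon_{n,t}$$

and let the signal $g_{n,t}$ depend on unobserved variables. Let $W$ and $Z$ be continuous processes on $[0,1]$, with values in $\mathbb R^d$ and $\mathbb R^e$. We suppose that, given $(W_0,Z)$, the law of $W-W_0$ is absolutely continuous with respect to Wiener measure. Let $U$ be a $p\times d$ matrix of rank $d$ with nonzero rows $u_1,\dots,u_p$. Put $B=UW$, with coordinates $B^j=u_j\cdot W$. We call $d$ the *number of stochastic trends*.

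- **H1:** $\sup_s|X_n(s)-B_s|\to0$ in probability.
- **H2:** $\|g_n\|_\infty=O_{\mathbb P}(1)$ and $\int_0^1(g_n-g)^2\to0$ in probability, where $g(s)=F(Z_s,W_s)$. The function $F(z,w)$ is locally bounded, continuous in $z$ and Borel in $w$.
- **H3:** each row $(\epsilon_{n,t})_{t\le n}$ is distributed as the first $n$ terms of a fixed stationary ergodic sequence $(\epsilon_t)$ with mean zero and finite variance.

By Skorokhod's representation, it is enough that the convergences in H1 and H2 hold jointly in distribution.

Hypothesis H1 covers $X_{n,t}=X_t/\sqrt n$ whenever $(X_t)$ satisfies a functional central limit theorem with positive marginal variances. Trees are unaffected by this rescaling. Since $d<p$ is allowed, the covariates may be cointegrated and may include lags of one another. By Girsanov's theorem, H1 also covers autoregressions with root $1-c/n$, and diffusions with bounded drift and constant nondegenerate diffusion matrix observed at times $t/n$.

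In model (1.1), H2 holds with $F(z,w)=f(Uw)$ for every continuous $f$. It also holds for every locally bounded Borel $f$ if, for each $a>0$, the variables $X_{n,t}$ with $t\ge an$ have uniformly bounded densities. Indeed, by Lusin's theorem $f$ is continuous on a compact set that contains both $X_n(s)$ and $B_s$ for most $s$, with high probability.

Let $\lambda$ be Lebesgue measure on $[0,1]$, and write $\lambda(A)=\lambda\{s:B_s\in A\}$ for a box $A$.

**Definition 3.1.** A box $A$ with $\lambda(A)>0$ is *stalled in direction $j$* if $g$ is not almost everywhere constant on $\{s:B_s\in A\}$, and yet, for some $c\in\mathbb R$,

$$\int_0^1(g(s)-c)\,\mathbb 1\{B_s\in A,\ B^j_s<z\}\,\mathrm ds=0\qquad\text{for all }z\in\mathbb R.\tag{3.1}$$

The next proposition is proved in Appendix B. Its exceptional event does not depend on the box, so it applies to boxes chosen from the data.

**Proposition 3.2.** *For $B$ and $g$ as above, almost surely no box is stalled in any direction.*

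## 4. Results for the RF-RI

The first theorem concerns the algorithm of [8, 22] with independent errors.

**Theorem 4.1.** *Assume H1, H2 and (2.3), with subsampling. Suppose that $d\ge2$, or that $F$ does not depend on $z$. Let the errors be i.i.d. from a fixed centred sub-Gaussian law, independent of the covariates and the signal. If $\tau_n(\log n)^2/\alpha_n\to0$, then*

$$\frac1n\sum_{t=1}^n\big(\hat f_n(X_{n,t})-g_{n,t}\big)^2\longrightarrow0\quad\text{in probability.}$$

In model (1.1), this covers interactions of every order and, under the density condition above, discontinuous functions. The number of leaves may grow arbitrarily slowly, or almost as fast as $\alpha_n$. The error is measured along the observed path, since there is no stationary law from which to draw a test point.

That error says nothing about the end of the sample, where forecasts are made. The second theorem treats each time separately and drops the independence of the errors. It uses the following hypothesis.

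- **H4:** $F$ is continuous and $\|g_n-g\|_\infty\to0$ in probability. Moreover, for some $q>4$,
$$\sup_s|X_n(s)-B_s|=O_{\mathbb P}(n^{1/q-1/2}),\qquad \sup_{m\ge1}m^{-q/2}\,\mathbb E|\epsilon_1+\dots+\epsilon_m|^q<\infty.$$

The coupling in H4 exists for random walks whose steps are centred and have a moment of order $q$ [6].

**Theorem 4.2.** *Assume H1–H4 and (2.3). Use subsampling or the bootstrap, with $cn\le\alpha_n\le n$ for some $c>0$, and let $k_n/n^{1/2+2/q}\to\infty$. Fix $s_0\in[0,1]$. Let $x_n$ be random points, determined without the randomness of the trees, such that $x_n\to B_{s_0}$ in probability. Then, in probability,*

$$\hat f_n(x_n)\longrightarrow g^*(s_0):=\begin{cases}g(s_0)&\text{if }d\ge2,\\[2pt] \ell([0,1])^{-1}\int g\,\mathrm d\ell&\text{if }d=1,\end{cases}$$

*where $\ell$ is the local time measure of $W$ at level $W_{s_0}$.*

In model (1.1), $g^*(s_0)=f(B_{s_0})$ for every $d$. For a random walk, take $s_0=1$ and $x_n=X_{n+h_n}/\sqrt n$ with $h_n=o(n)$. The theorem gives $\hat f_n(x_n)-f(x_n)\to0$. This holds even when the errors are correlated with the steps of the walk, a robustness that was found for kernel regression on one covariate in [23].

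**Remark 4.3.** Theorem 4.1 is false for i.i.d. covariates, as a variant of the example in [1] shows. With probability $1/2$, let $X$ be uniform on $[-1,1]^2$, with $f(x)=x_1x_2$ there. Otherwise let $X=(2+v,2+v)$ with $v$ uniform on $[0,1]$, and put $f(X)=\Phi'(v)$, where $\Phi(v)=v^3\sin(1/v)$. Take no noise, $m_{try}=2$, $k_n=1$ and $\alpha_n=n$.

Consider a cell containing the square and the segment $0\le v\le y$, where $y>0$. Up to a positive factor and an additive constant, the limiting criterion of a cut at $v=z\in(0,y)$ is

$$\frac{\Phi(z)^2}{1+z}+\frac{(\Phi(y)-\Phi(z))^2}{y-z},$$

and that of any other cut is at most $\Phi(y)^2/y$. Some $z$ does strictly better: take a zero of $\Phi$ if $\Phi(y)\ne0$, and any $z$ with $\Phi(z)\neq0$ otherwise. By the Glivenko–Cantelli theorem and the argument of Lemma A.1, the square is eventually uncut at each fixed depth. So the forest is inconsistent when $\tau_n\to\infty$ slowly enough.

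## 5. Results on spurious regression

We now let the response be integrated but not cointegrated with the covariates.

- **H5:** $n^{-1/2}(X_{\lceil ns\rceil},Y_{\lceil ns\rceil})$ converges in distribution, locally uniformly in $s$, to $(UW_s,\ a\cdot W_s+\sigma Z_s)$. Here $(W,Z)$ is a standard Brownian motion in $\mathbb R^{d+1}$, $U$ is as in Section 3, $a\in\mathbb R^d$ and $\sigma>0$.

The simplest example is a random walk $Y$ independent of a random walk $X$. Given predictions $\hat Y_t$, let

$$R_n^2=1-\frac{\sum_t(Y_t-\hat Y_t)^2}{\sum_{t\le n}(Y_t-\bar Y)^2},\qquad \bar Y=\frac1n\sum_{t\le n}Y_t,$$

where the numerator runs over the times $t\le n$ for which $\hat Y_t$ is defined.

**Theorem 5.1.** *Assume H5 with $d\ge2$, and (2.3) with any of the three resampling schemes. If $t_n/n\to s_0\in[0,1]$, then in a given tree*

$$\max\{|t-t_n|:\ t\le n,\ X_t\text{ is in the leaf of }X_{t_n}\}=o_{\mathbb P}(n).\tag{5.1}$$

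*Moreover, $R_n^2\to1$ in probability for each of the following predictions:*

1. *the fitted values $\hat Y_t=\hat f_n(X_t)$;*
2. *the expected prediction of a tree at $X_t$, given the data and an event $E_{n,t}$ determined by $\mathcal S$, provided $\liminf_n\min_t\mathbb P(E_{n,t})>0$;*
3. *the rolling forecasts $\hat Y_t=\hat f_{t-h_n}(X_t)$, $t>h_n$, where $h_n=o(n)$ and the forest is trained on the first $t-h_n$ observations.*

With $E_{n,t}=\{t\notin\mathcal S\}$, item 2 is the out-of-bag prediction of the infinite forest. For a block bootstrap with $\alpha_n\le n$, one may even require that no element of $\mathcal S$ lie within one block length of $t$. So resampling by blocks of length $o(n)$ does not protect against spurious fit.

Statement (5.1) explains the phenomenon. Although the forest is never given the time, its leaves are confined to short periods, and it predicts $Y_t$ from nearby values of $Y$. A similar effect has been observed empirically with spatial predictors [14]. One trend does not have this effect when the leaves are large.

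**Proposition 5.2.** *Assume H5 with $d=1$, the coupling of the covariates in H4, and the conditions on the algorithm in Theorem 4.2. Put $g=a\cdot W+\sigma Z$. The in-sample $R_n^2$ converges in distribution to*

$$1-\frac{\int_0^1(g-g^*)^2}{\int_0^1\big(g-\int_0^1g\big)^2},$$

*which is almost surely smaller than one.*

## 6. Conclusion

The random geometry of an integrated path removes the obstruction to greedy splitting. The RF-RI then needs neither an additive model nor shallow trees. For the same reason, once two trends are present, a nearly perfect validation $R^2$ is no evidence of a relation between the series.

Our theorems give no rates, and they do not concern extrapolation to regions that the covariates have not visited. Rates, and models that mix integrated and stationary covariates, remain open.

## Appendix A. Proofs

We use the path properties collected in Lemma B.1. In particular, each $B^j$ has a bounded occupation density, so every hyperplane $\{x^{(j)}=z\}$ is $\lambda$-null. We also use the following consequence of the Lusin–Souslin theorem. If a Borel map is injective on a Borel set carrying a finite signed measure, and the image measure is zero, then the measure is zero.

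### A.1 The limit tree

Let $K_n=\lfloor\log_2\min(\tau_n,n)\rfloor$, which tends to infinity. The first $K_n$ levels of a tree are completed before the bound $\tau_n$ intervenes. We regard an uncut node as cut along one of its faces, with an empty child. Each $x$ then lies in a node $A_n(x)$ of depth $K_n$, which contains its leaf.

Given the data and $\mathcal S$, the law of $A_n(x)$ is unchanged if all nodes of depth $i$ use the same random set $\mathcal M_i$ of coordinates. In both cases the branch of $x$ sees i.i.d. sets. Every quantity that we control through the limit tree is a function of one node $A_n(x)$, or a bounded average of nonnegative such functions. We may therefore use shared sets $\mathcal M_i$, independent of $n$. Almost surely, every coordinate lies in infinitely many of them.

For every continuous $h$ and integer $N\ge0$, the following limits hold in probability:

$$\begin{gathered}\pi_n(h)\to\textstyle\int h,\qquad \pi_n(hg_n)\to\int hg,\qquad\pi_n(g_n^2)\to\int g^2,\\ \pi_n(h\epsilon_n)\to0,\qquad\pi_n(\epsilon_n^2\mathbb 1_{|\epsilon_n|>N})\to\mathbb E[\epsilon_1^2\mathbb 1_{|\epsilon_1|>N}].\end{gathered}\tag{A.1}$$

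For $P_n$ they follow from H2 and the ergodic theorem. They pass to $\pi_n$ by (2.1), with a truncation for the last one.

Convergence in probability can be checked along subsequences. We may thus fix an outcome for which H1 and (A.1) hold as ordinary limits, and for which the conclusions of Proposition 3.2 and Lemma B.1 hold. After restricting to events of probability arbitrarily close to one, we may also take $\|g_n\|_\infty$ bounded. Then $Y_n^2$ is uniformly integrable under the measures $\pi_n$. We replace the root by a cube containing the path of $B$ in its interior. Convergence of boxes means convergence of their $2p$ endpoints, and limit boxes are closed.

If $A_n\to A$, then

$$\pi_n(A_n)\to\lambda(A),\qquad\pi_n(g_n;A_n)\to\int g\,\mathbb 1_{B\in A},\qquad\pi_n(\epsilon_n;A_n)\to0.\tag{A.2}$$

To see this, note that the times at which $B$ meets a hyperplane bounding $A$ form a closed null set. Take an open neighbourhood $O$ of it with $\lambda(\bar O)<\eta$. Outside $O$, and for large $n$, the functions $\mathbb 1_{X_n\in A_n}$ and $\mathbb 1_{B\in A}$ agree with one continuous function with values in $[0,1]$. By the Cauchy–Schwarz inequality, $O$ contributes at most a constant times $\sqrt\eta$. Now apply (A.1).

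When $\lambda(A)>0$, let $\lambda_A$ be Lebesgue measure conditioned on $\{B\in A\}$. Define $L(A,j,z)$ by (2.2), with $(\lambda,B,g)$ in place of $(\pi_n,X_n,Y_n)$, and set it to zero if a child is null.

**Lemma A.1.** *Every subsequence has a further subsequence along which each node, indexed by a binary word $v$, converges to a box $A_v$, and its cut converges to a cut $(j_v,z_v)$. If $\lambda(A_v)>0$, then for all $j\in\mathcal M_{|v|}$ and all $z$,*

$$\operatorname{Cov}_{\lambda_{A_v}}(g,\mathbb 1_{B^j<z})^2\le L(A_v,j_v,z_v)/\lambda(A_v).\tag{A.3}$$

*Proof.* The first assertion follows by diagonal extraction.

If $A_n\to A$ with $\lambda(A)>0$ and $z_n\to z$, then $L_n(A_n,j,z_n)\to L(A,j,z)$. For a child of positive limiting mass, its term in (2.2) converges by (A.2). For a child $A'_n$ of vanishing mass, its term is at most $\pi_n((Y_n-\bar Y_{A_n})^2;A'_n)$, which tends to zero by uniform integrability.

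A cut $(j,z)$ of $A_v$ with two children of positive mass is eventually allowed, because $k_n/\alpha_n\to0$. Hence $L(A_v,j,z)\le L(A_v,j_v,z_v)$. Let $\rho$ be the relative mass of its left child, and $\Delta$ the difference between the means of $g$ on its children. The covariance in (A.3) is $\rho(1-\rho)\Delta$, while $L(A_v,j,z)/\lambda(A_v)=\rho(1-\rho)\Delta^2$. This proves (A.3). For other cuts the covariance is zero. □

### A.2 Proof of Theorem 4.1

**Step 1: the limit tree recovers $g$.** Take a limit tree from Lemma A.1. Up to null sets, its nodes of depth $i$ partition $([0,1],\lambda)$. Let $\mathcal F_i$ be the $\sigma$-field they generate, let $\mathcal F_\infty=\bigvee_i\mathcal F_i$, and put $m_i=\mathbb E_\lambda[g\mid\mathcal F_i]$. Summing (A.3) over the nodes of depth $i$, with weights $\lambda(A_v)$, gives

$$\|\operatorname{Cov}(g,\mathbb 1_{B^j<z}\mid\mathcal F_i)\|_2^2\le\|m_{i+1}-m_i\|_2^2,\qquad j\in\mathcal M_i.$$

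The right side tends to zero, and each $j$ is drawn infinitely often. By martingale convergence, $r=g-m_\infty$ satisfies

$$\int_S r\,\mathbb 1_{B^j<z}\,\mathrm d\lambda=0\qquad\text{for all }S\in\mathcal F_\infty,\text{ all }j\text{ and all }z.\tag{A.4}$$

For almost every $s$, let $A(s)$ be the intersection of the boxes on the branch of $B_s$. Its endpoints are $\mathcal F_\infty$-measurable. Let $S_j\in\mathcal F_\infty$ be the set of $s$ such that $w\mapsto u_j\cdot w$ is constant on the polytope $U^{-1}A(s)$. Then $B^j\mathbb 1_{S_j}$ is $\mathcal F_\infty$-measurable.

If $d=1$, then $g$ is by assumption a function of $B^j$, so $r=0$ on $S_j$. If $d\ge2$, choose $u_k$ not parallel to $u_j$. Apply (A.4) in direction $k$ with $S=S_j\cap\{B^j<y\}$, for every $y$. This shows that the image of $r\mathbb 1_{S_j}\lambda$ under $(B^j,B^k)$ is zero. By Lemma B.1(b), again $r=0$ almost everywhere on $S_j$.

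Outside $\bigcup_jS_j$, the polytope $U^{-1}A(s)$ has nonempty interior. Distinct branches give disjoint interiors, so there are countably many such branches. Each one of positive measure is an atom of $\mathcal F_\infty$, and (A.4) says that its box satisfies (3.1). By Proposition 3.2, $g$ is almost everywhere constant there. Hence $r=0$ almost everywhere, that is, $\|g-m_i\|_2\to0$.

**Step 2: the error on the resample.** Let $\mathcal R_{n,i}=\sum_A\pi_n((g_n-\bar g_A)^2;A)$, the sum being over the nodes of depth $i$. It is nonincreasing in $i$. Along the subsequence defining the limit tree, it tends to $\|g-m_i\|_2^2$ for each fixed $i$, by (A.1) and (A.2). Therefore $\mathcal R_{n,K_n}\to0$ in probability. The same sum over the leaves is no larger.

**Step 3: the error on the whole sample.** The squared error of one tree is at most twice

$$\sum_AP_n((g_n-\bar g_A)^2;A)+\sum_AP_n(A)\,\bar\epsilon_A^{\,2},\tag{A.5}$$

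where $A$ runs over the leaves. Boxes pick out at most $(n+1)^{2p}$ subsets of the sample. Put $\gamma_n=(\log n)/\alpha_n$ and condition on the covariates and the signal. Bernstein's inequality holds for sampling without replacement [11]. Together with the sub-Gaussian tail bound, it shows that with probability at least $1-1/n$,

$$|\pi_n(\psi;A)-P_n(\psi;A)|\le C\|\psi\|_\infty\big(\sqrt{P_n(A)\gamma_n}+\gamma_n\big),\qquad \pi_n(A)\,\bar\epsilon_A^{\,2}\le C\gamma_n,$$

for all boxes $A$ with $\pi_n(A)>0$ and all $\psi\in\{1,g_n,g_n^2\}$.

On this event, the first sum in (A.5) is at most

$$\mathcal R_{n,K_n}+C\|g_n\|_\infty^2\big(\sqrt{\tau_n\gamma_n}+\tau_n\gamma_n\big).$$

Each leaf has $\pi_n(A)\ge1/\alpha_n$, so $P_n(A)\le2\pi_n(A)+C\gamma_n\le C\pi_n(A)\log n$. The second sum is therefore at most $C\tau_n\gamma_n\log n$, which tends to zero.

The second sum is always at most $\max_t\epsilon_{n,t}^2$, whose $L^2$ norm is $O(\log n)$. So it tends to zero in expectation. The first sum tends to zero in probability and is at most $4\|g_n\|_\infty^2$. Thus the $\mathbb E_\Theta$-expectation of (A.5) tends to zero in probability. Convexity of the square gives the result for every $M$. □

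### A.3 The branch through a given time

Fix $s_0$, and suppose from now on that $F$ is continuous. Let $A$ be a closed box containing $B_{s_0}$. Let $J$ be the set of indices $j$ such that $u_j\cdot w$ is constant on $U^{-1}A$. We say that $A$ has *type* 0, 1 or 2 according as the span of $\{u_j:j\in J\}$ has dimension 0, 1 or at least 2.

At a relative interior point of $U^{-1}A$, the constraints with indices outside $J$ hold strictly. This gives the following descriptions, and a probability measure $\nu_A$ on $[0,1]$ in each case.

- *Type 0.* The polytope has nonempty interior. Put $\nu_A=\lambda_A$.
- *Type 1.* For $j\in J$, the constraints indexed by $J$ confine $u_j\cdot w$ to the single value $B^j_{s_0}$. The polytope has nonempty interior in that hyperplane. Let $\nu_A$ be the local time measure $\ell_j$ of Lemma B.1, conditioned on $\{B\in A\}$.
- *Type 2.* By Lemma B.1(b), $B_s\in A$ only for $s=s_0$. Put $\nu_A=\delta_{s_0}$.

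In types 0 and 1, convexity shows that near $W_{s_0}$ the polytope contains a relatively open cone with that apex. By Lemma B.1(c), the measures are well defined and $s_0\in\operatorname{supp}\nu_A$.

**Lemma A.2.** *Let $A$ be a closed box containing $B_{s_0}$.*

1. *If $A_n\to A$ and $\lambda(A_n)>0$, then $\lambda_{A_n}\to\nu_A$ weakly.*
2. *If $A'$ is a closed box with $B_{s_0}\in A'\subset A$, then $\operatorname{supp}\nu_{A'}\subset\operatorname{supp}\nu_A$.*

*Proof.* Item 1 follows from dominated convergence in type 0, and from compactness in type 2.

In type 1, the constraints of $A_n$ indexed by $J$ amount to $B^j\in I_n$, for an interval $I_n$ of positive length shrinking to $B^j_{s_0}$. By Lemma B.1(a),

$$|I_n|^{-1}\mathbb 1_{B^j\in I_n}\,\lambda=|I_n|^{-1}\int_{I_n}\ell_j^z\,\mathrm dz\longrightarrow\ell_j\quad\text{weakly.}$$

For $k\notin J$, the vector $u_k$ is not parallel to $u_j$. So Lemma B.1(a) and (b) give $\ell_j\{B^k=z\}=0$ for every $z$. The convergence therefore survives restriction by the remaining constraints, and normalisation.

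Item 2 is immediate if the two types agree, or if $A'$ has type 2. Otherwise $A$ has type 0. The boxes $(1-1/m)A'+A/m$ then have type 0, contain $B_{s_0}$, lie in $A$ and converge to $A'$. Apply item 1. □

Call $A$ *pure* if $g$ is constant on $\operatorname{supp}\nu_A$. The constant is then $g(s_0)$. By Lemma A.2, purity passes to smaller boxes containing $B_{s_0}$.

**Lemma A.3.** *Work on an outcome as in Section A.1, with $x_n\to B_{s_0}$. Let $A^*$ be a subsequential limit of boxes $A_n^*$ satisfying $x_n\in A_n^*\subset A_n(x_n)$. If $d\ge2$, then $A^*$ is pure. For every $d$, $\nu_{A^*}(g)=g^*(s_0)$.*

*Proof.* Extract a limit tree along which every initial segment of the branch of $x_n$ stabilises. We obtain limit nodes $A^0\supset A^1\supset\cdots$, all containing $A^*$.

Suppose first that $\lambda(A^i)>0=\lambda(A^{i+1})$ for some $i$. The limit cut of $A^i$ has criterion zero. By (A.3) and Proposition 3.2, $A^i$ is pure, and hence so is $A^*$.

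Otherwise every $\lambda(A^i)$ is positive. Put $A=\bigcap_iA^i$. By Lemma A.2, $\lambda_{A^i}\to\nu_A$, so the means $\mu_i=\lambda_{A^i}(g)$ converge. Let $\rho_i=\lambda(A^{i+1})/\lambda(A^i)$, and let $\Delta_i$ be the difference between the means on the two children of $A^i$, or zero if one is null. Then $|\mu_{i+1}-\mu_i|=(1-\rho_i)|\Delta_i|$. The right side of (A.3) at $A^i$ is

$$\rho_i(1-\rho_i)\Delta_i^2\le2\|g\|_\infty|\mu_{i+1}-\mu_i|\longrightarrow0.$$

Each $j$ is drawn infinitely often, so $\operatorname{Cov}_{\nu_A}(g,\mathbb 1_{B^j<z})=0$ for all but countably many $z$. Hence the image of $(g-\nu_A(g))\nu_A$ under every $B^j$ is zero.

If $A$ has type 0, it is pure by Proposition 3.2. If it has type 1 and $d\ge2$, take $j\in J$ and $u_k$ not parallel to $u_j$. By Lemma B.1(b), $B^k$ is injective on a set of full $\nu_A$-measure, so $A$ is pure. A box of type 2 is always pure. This settles $d\ge2$.

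If $d=1$, we have shown that $A^*$ is pure or has type 1. In type 1, $\nu_{A^*}$ is the normalised measure $\ell$. If $A^*$ is pure, so is the box $\{B_{s_0}\}$, and $\nu_{A^*}(g)=g(s_0)=g^*(s_0)$. □

### A.4 Proof of Theorem 4.2

Put $\delta_n=n^{1/q-1/2}$. By H4, $\|\epsilon_n\|_\infty=O_{\mathbb P}(n^{1/q})$. Every leaf has $\pi_n$-mass at least $k_n/n$, and $n^{1/q}\delta_n=o(k_n/n)$.

Condition on the data. By Hoeffding's inequality [11] and a union bound, with probability at least $1-1/n$,

$$|\pi_n(\psi;A)-P_n(\psi;A)|\le C\|\psi\|_\infty\sqrt{(\log n)/n}\tag{A.6}$$

for all boxes $A$, for $\psi=\epsilon_n$, and for all $\psi=\mathbb 1_{[0,s]}$.

**The signal.** The indicators of $X_n(s)\in A$ and $B_s\in A$ differ only when $B_s$ is within $\|X_n-B\|_\infty$ of a hyperplane bounding $A$. The bounded occupation densities and (A.6) give

$$D_n:=\sup_{A,s}\Big|\pi_n(\mathbb 1_{[0,s]};A)-\int_0^s\mathbb 1_{B\in A}\Big|=O_{\mathbb P}(\delta_n)=o_{\mathbb P}(k_n/n).$$

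Pass to an outcome and a subsequence as in Section A.1, on which also $nD_n/k_n\to0$, $x_n\to B_{s_0}$ and $\|g_n-g\|_\infty\to0$. Let $x_n\in A_n^*\subset A_n(x_n)$, with $\pi_n(A_n^*)\ge k_n/n$ and $A_n^*\to A^*$. Condition $\pi_n$ on $\{X_n\in A_n^*\}$. Its distribution function differs from that of $\lambda_{A_n^*}$ by $o(1)$, uniformly. Lemmas A.2 and A.3 give

$$\bar g_{A_n^*}\longrightarrow\nu_{A^*}(g)=g^*(s_0).$$

By compactness, the supremum of $|\bar g_{A_n^*}-g^*(s_0)|$ over all such boxes tends to zero in probability. In particular this holds for the leaf of $x_n$. Since $|\bar g_A|\le\|g_n\|_\infty$, the $\mathbb E_\Theta$-expectation of this error also tends to zero in probability.

**The noise.** Divide time into consecutive blocks of length $b=\lceil n^{2/(q+1)}\rceil$. Let $\eta_n$ be the largest absolute mean of the errors over a complete block. For $\eta>0$,

$$\mathbb P(\eta_n>\eta)\le C\eta^{-q}\,n\,b^{-(q+2)/2}\longrightarrow0.$$

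By Lévy's modulus of continuity, $B$ oscillates by $o_{\mathbb P}(\delta_n)$ over each block, uniformly. Suppose a block has observations both inside and outside a box $A$. Then $B$ stays within $O_{\mathbb P}(\delta_n)$ of a hyperplane bounding $A$ throughout that block. Such blocks, together with the last incomplete one, make up a fraction $O_{\mathbb P}(\delta_n)$ of the sample. Therefore, uniformly in $A$,

$$|P_n(\epsilon_n;A)|\le\eta_nP_n(A)+O_{\mathbb P}(n^{1/q}\delta_n).$$

On the event (A.6), $|\bar\epsilon_A|$ is thus bounded on all leaves by a quantity that does not depend on $\Theta$ and is $o_{\mathbb P}(1)$. The complement contributes at most $\|\epsilon_n\|_\infty/n$ to the expectation over $\Theta$. Adding signal and noise, and averaging over trees, proves the theorem. □

### A.5 Proofs for spurious regression

Divide $X$ and $Y$ by $\sqrt n$ and use Skorokhod's representation. Then H1–H3 hold with zero errors, $g_n=Y_n$ and $g=a\cdot W+\sigma Z$. The convergence of $g_n$ is uniform.

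*Proof of Theorem 5.1.* Let $\nu$ be $\lambda$ or one of the $\ell_j$. It is atomless and determined by $W$. For $s\ne s'$ we have $\mathbb P(g(s)=g(s')\mid W)=0$. By Fubini's theorem, almost surely $g$ is not constant on any set of positive $\nu$-measure. Every pure box therefore has type 2.

Apply Lemma A.3 with $x_n=X_{t_n}/\sqrt n$ and $A_n^*=A_n(x_n)$. Every limit $A^*$ is visited by $B$ only at time $s_0$. If $X_{n,t'_n}\in A_n^*$ and $t'_n/n\to s$, then $B_s\in A^*$, so $s=s_0$. This proves (5.1).

The prediction of a tree at $X_{t_n}$ is an average of responses at the times in (5.1). It therefore differs from $Y_{t_n}$ by $o_{\mathbb P}(\sqrt n)$. It is also bounded by $\max_{t\le n}|Y_t|=O_{\mathbb P}(\sqrt n)$. Write $T_n$ for the tree, take $t_n=\lceil ns\rceil$ and integrate over $s$. Bounded convergence gives

$$\sum_{t\le n}\mathbb E_\Theta\,(T_n(X_t)-Y_t)^2=o_{\mathbb P}(n^2).$$

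On the other hand, $n^{-2}\sum_t(Y_t-\bar Y)^2\to\int(g-\int g)^2>0$. Jensen's inequality gives item 1. It also gives item 2, since conditioning on $E_{n,t}$ increases a mean squared error by at most the factor $1/\mathbb P(E_{n,t})$.

For item 3, fix $s>0$ and let $t=\lceil ns\rceil$. Apply (5.1) with sample size $t-h_n$ and $s_0=1$. We get $\hat Y_t-Y_t=o_{\mathbb P}(\sqrt n)$. Integrate over $s$ as before. □

*Proof of Proposition 5.2.* Apply Theorem 4.2 at each $s$ and use bounded convergence. This gives the limit. Given $W$, we have $g(s)-g^*(s)=\sigma(Z_s-\int Z\,\mathrm d\nu)$ for an atomless probability measure $\nu$. This is a nondegenerate Gaussian variable. By Fubini's theorem, $\int(g-g^*)^2>0$ almost surely. □

## Appendix B. Tools on Brownian paths

The statements of this appendix are almost sure ones. By conditioning on $(W_0,Z)$ and using absolute continuity, we may suppose that $Z$ is deterministic and that $W$ is a standard Brownian motion started at a fixed point.

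**Lemma B.1.** *Fix $s_0\in[0,1]$. Almost surely the following hold for every $j$.*

*(a) There are atomless measures $\ell_j^z$ on $[0,1]$, carried by $\{B^j=z\}$, such that $\lambda=\int\ell_j^z\,\mathrm dz$. They are weakly continuous in $z$ and have bounded total mass. We write $\ell_j$ for the measure at level $z=B^j_{s_0}$.*

*(b) If $u_k$ is not parallel to $u_j$, then $V=(B^j,B^k)$ takes the value $V_{s_0}$ only at $s_0$. It is injective on a Borel set of full $\lambda$-measure, and on one of full $\ell_j$-measure.*

*(c) For every nonempty open cone $\Gamma\subset\mathbb R^d$, the point $s_0$ lies in the support of $\lambda$ restricted to $\{W-W_{s_0}\in\Gamma\}$. The same holds for $\ell_j$ and every nonempty relatively open cone $\Gamma\subset u_j^\perp$.*

*Proof.* Item (a) is the joint continuity of Brownian local time, together with the occupation formula [19, Chapter VI].

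For (b), recall that a nondegenerate planar Brownian motion almost surely avoids any given point at all positive times [19, Chapter V]. The increments of $W$ forwards and backwards from $s_0$ are independent Brownian motions. This gives the first assertion, and Fubini's theorem gives the second.

On $(s_0,1]$, the measure $\ell_j$ is the image of Lebesgue measure under the inverse local time, whose values are stopping times. By the strong Markov property and Fubini's theorem, for $\ell_j$-almost every $s>s_0$ the value $V_s$ is never taken later. Symmetrically, for $\ell_j$-almost every $s<s_0$ it is never taken earlier. By independence of the two halves, for $\ell_j$-almost every $s<s_0$ it is never taken after $s_0$. These three facts give the last assertion of (b).

For (c), consider the forward increments from $s_0$, or the backward ones if $s_0=1$. Let $T_m$ be $1/m$ in the first case, and the inverse local time at $1/m$ in the second. By scaling and isotropy, the increment at time $T_m$ lies in $\Gamma$ with a positive probability that does not depend on $m$. Since $T_m\to0$, Blumenthal's zero-one law shows that this happens for infinitely many $m$. These times belong to the support of the relevant measure, so continuity of the path gives the claim for $\Gamma$. Finally, every such cone contains one from a fixed countable family. □

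*Proof of Proposition 3.2.* Fix the direction $j$. For a closed dyadic interval $I\subset(0,1]$, let $H_I$ be the maximum of $B^j$ on $I$, attained at an almost surely unique time $T_I$. For $r>0$, let $G_I(r)$ be the mean of $g$ over $\{s\in I:B^j_s>H_I-r\}$.

**Step 1: a substitute for continuity.** Let $T_k,T'_k$ be random times in $[a,1]$, with $a>0$, determined by the increments of $W$ after $a$ and by independent randomness. We claim that if $T_k-T'_k\to0$ in probability, then $g(T_k)-g(T'_k)\to0$ in probability.

Indeed, $W_a$ is independent of those increments, so $W_{T_k}$ and $W_{T'_k}$ have densities bounded by $(2\pi a)^{-d/2}$. Apply Lusin's theorem to the Borel map $w\mapsto F(Z_\cdot,w)\in C[0,1]$. It gives a compact set $\mathcal K$ that contains both points with probability close to one, uniformly in $k$, and such that $(s,w)\mapsto F(Z_s,w)$ is uniformly continuous on $[0,1]\times\mathcal K$. The claim follows.

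Apply the claim to $T_I$ and to a uniform time in the set defining $G_I(r)$. Since $g$ is almost surely bounded, we get

$$G_I(r)\to g(T_I)\quad\text{in probability as }r\to0.\tag{B.1}$$

Apply it next to a fixed $s>0$ and to $T_{I_k(s)}$, where $I_k(s)$ is the dyadic interval of order $k$ containing $s$. This gives convergence in $\mathbb P\otimes\lambda$-measure. So, along a deterministic subsequence of orders $k$, almost surely

$$g(T_{I_k(s)})\to g(s)\quad\text{for almost every }s.\tag{B.2}$$

**Step 2: reduction to countably many events.** Put $m=3(2p+1)+1$. Fix an integer $N$, disjoint dyadic intervals $I_1,\dots,I_m\subset(0,1]$, and disjoint compact intervals $Q_1,\dots,Q_m$ with rational endpoints. Let $E$ be the set of paths with the following properties.

1. We have $|g|\le N$ and $|B^j_s-B^j_{s'}|\le N|s-s'|^{1/3}$, and every coordinate of $B$ has an occupation density bounded by $N$.
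2. For each $i$, $B^j(I_i)\subset Q_i$.
3. There is a *witness* $\theta=(A,c)$, with its $2p+1$ parameters in $[-N,N]$, that satisfies (3.1) and, for each $i$,
$$B(I_i)\subset A,\qquad|g(T_{I_i})-c|\ge2/N.$$

The set $E$ is analytic, hence universally measurable.

Almost every path with a stalled box $A$ lies in one of these countably many sets. Indeed, the times $s$ with $B_s$ in the interior of $A$ and $g(s)\ne c$ have positive measure. Among them, choose $m$ that satisfy (B.2) and have distinct values of $B^j$. Take small dyadic intervals around them, truncate $A$ outside the range of $B$, and take $N$ large. It remains to prove that $\mathbb P(E)=0$.

**Step 3: a witness locates the $m$ maxima.** Let $E_r$ be the part of $E$ on which $|G_{I_i}(r)-g(T_{I_i})|\le1/N$ for all $i$. By (B.1), $\mathbb P(E\setminus E_r)\to0$ as $r\to0$. Take $r$ smaller than the gaps between the $Q_i$, and such that $(r/N)^3<\min_i|I_i|/2$.

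Condition on the path on the complement $O$ of the interiors of the $I_i$. For $\theta=(A,c)$, let $\Psi_\theta$ be the image under $B^j$ of the signed measure $(g-c)\mathbb 1_{B\in A}\mathbb 1_O\,\lambda$. It depends only on $\theta$ and on the conditioned part of the path. If that part extends to a path in $E$, property 1 gives

$$\|\Psi_\theta-\Psi_{\theta'}\|_{\mathrm{TV}}\le(1+4pN^2)\,|\theta-\theta'|_\infty.\tag{B.3}$$

For a path with witness $\theta$, equation (3.1) says that $-\Psi_\theta$ is the image under $B^j$ of $(g-c)\lambda$ restricted to $\bigcup_iI_i$.

Take two paths in $E_r$ that agree on $O$. Let $\theta,\theta'$ be their witnesses, and $H_i,H_i'$ their maxima on $I_i$. Suppose $H_i'\le H_i-r$ for some $i$, and put $D=(H_i-r,H_i]$. By property 2, neither path has $B^j\in D$ during an interval $I_l$ with $l\ne i$. The second path does not have $B^j\in D$ during $I_i$ either. Hence $\Psi_{\theta'}(D)=0$.

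By the Hölder bound, the first path has $B^j\in D$ for a time at least $(r/N)^3$ during $I_i$. The mean of $g-c$ over that time is $G_{I_i}(r)-c$, whose absolute value is at least $1/N$. Hence $|\Psi_\theta(D)|\ge r^3/N^4$. By (B.3), $|\theta-\theta'|_\infty\ge\kappa r^3$, where $\kappa>0$ depends only on $N$ and $p$.

**Step 4: counting.** Cover $[-N,N]^{2p+1}$ by $O(r^{-3(2p+1)})$ cubes of side less than $\kappa r^3$. By Step 3, paths in $E_r$ with witnesses in the same cube have vectors $(H_1,\dots,H_m)$ lying in one cube of side $2r$. The possible vectors of maxima are therefore covered by a set of volume

$$O\big(r^{m-3(2p+1)}\big)=O(r).$$

Given the path on $O$, the pieces on the $I_i$ are independent Brownian bridges, and their maxima have a bounded joint density. The conditional probability of $E_r$ thus tends to zero. By dominated convergence $\mathbb P(E_r)\to0$, and so $\mathbb P(E)=0$. □
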